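# A Short Proof of the Test Error Bound for Learning with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail, Nicholson and Abu-Mostafa bounded the test error attainable with a stable learning system in terms of the noise variance and the number of examples. We give a short, self-contained proof of their theorem, using the triangle inequality and one binomial expectation. Only the continuity half of stability is needed. The bounds hold for every sample size, with explicit constants and without the asymptotic remainder terms.

**Keywords:** Learning, Noise, Test Error, Stability, Hausdorff Distance, Model Limitation.

## 1 Introduction

A forecaster working with noisy data, such as market prices, needs to know how far more examples can make up for more noise. Magdon-Ismail, Nicholson and Abu-Mostafa [1, Theorem 3.2] gave an answer for learning systems that are *stable*, meaning both continuous and unbiased. Up to any fixed tolerance, noise of average variance $\overline{\sigma^2}$ need only raise the test error by a multiple of $\overline{\sigma^2}/N$. Up to the same tolerance, the noiseless test error exceeds its limit by at most a multiple of $1/N$.

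Their proof has three parts. It constructs a limiting hypothesis from infinite data sets. It then expands the noisy squared error and controls the cross term by unbiasedness. A second expansion, with two auxiliary infinite data sets and an occupancy lemma, treats the noiseless error.

We work instead with the square root of the test error. This is a norm, so for a continuous system it changes by at most a constant times the root mean square distance between the data sets. Both bounds, and the existence of the limit, then come from an estimate of distances between finite data sets. The learning system plays no part in that estimate.

Section 2 states the theorem, section 3 gives examples, and section 4 compares the argument with earlier work. The formal definitions and the proofs are in the appendix.

## 2 Effect of Noise on the Test Error

### 2.1 The Learning Problem

The setting is that of [1]. Inputs $\mathbf x_1,\mathbf x_2,\dots$ are drawn independently from a distribution $F$ with compact support $\mathcal S\subset\mathbf R^d$. A learning system $\mathcal L=\{\mathcal A,\mathcal H\}$ maps each data set $\mathcal D$ measurably to a hypothesis $\mathcal A(\mathcal D)\in\mathcal H$. The hypotheses and the target $f$ are continuous.

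The observed labels are $y_i=f(\mathbf x_i)+\eta_i$. Given the inputs, the noise terms $\eta_i$ have mean zero, are uncorrelated, and have fixed variances $\sigma_i^2$, which may differ from point to point. Put $\overline{\sigma^2}=\frac1N\sum_{i=1}^N\sigma_i^2$.

The theorem of [1] concerns the error that it is *possible to attain* using $\mathcal L$, and its proof averages the labels before training. We use the same procedure. A grid of half-open cubes divides $\mathcal S$ into finitely many *cells*, and each label is replaced by the mean of the labels in its cell. Write

- $\mathcal D_N=\{\mathbf x_i,f(\mathbf x_i)\}_{i=1}^N$ for the noiseless data set;
- $\bar{\mathcal D}_N$ for the noisy data set on the same inputs, after averaging.

Let $\langle\cdot\rangle$ denote expectation over the inputs, the noise and an independent test point $\mathbf x\sim F$. A subscript restricts the expectation to the variable named. The expected test errors are

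$$\mathcal E_N(0)=\big\langle(\mathcal A(\mathcal D_N)-f)^2\big\rangle,\qquad \bar{\mathcal E}_N(\sigma)=\big\langle(\mathcal A(\bar{\mathcal D}_N)-f)^2\big\rangle .$$

The second is the attainable error that is written $\mathcal E_N(\sigma)$ in the theorem of [1].

### 2.2 Performance of a Continuous Learning System

A system is *continuously compatible* if moving the data set by a distance $r$ moves the hypothesis by at most $Cr$ in root mean square (Definition A.1). Every stable system has this property by definition.

**Theorem 2.1** *Let $\mathcal L$ be continuously compatible. Then $E_0=\lim_{N\to\infty}\mathcal E_N(0)$ exists and is finite. For every $\epsilon>0$ there are a grid and constants $\mathcal C_1,\mathcal C_2$ such that, for all $N\ge1$ and all noise variances,*

$$\bar{\mathcal E}_N(\sigma)<\mathcal E_N(0)+\frac{\overline{\sigma^2}\,\mathcal C_1}{N}+\epsilon, \tag{1}$$

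$$\mathcal E_N(0)<E_0+\frac{\mathcal C_2}{N}+\epsilon. \tag{2}$$

*The grid and the constants depend only on $\epsilon$, $F$, $f$ and $\mathcal L$.*

The proof is in appendix B. This statement contains Theorem 3.2 of [1], which also assumes unbiasedness and allows remainders $O(1/N^2)$ in (1) and $o(1/N)$ in (2).

## 3 Application to Particular Learning Systems

The following examples show the scope of the theorem. The proof does not use them.

**Lipschitz interpolation.** McShane's formula [4],

$$\mathcal A(\mathcal D)(\mathbf x)=\min_i\,\big(y_i+L\|\mathbf x-\mathbf x_i\|\big),$$

is continuously compatible with $C=1+L$, because moving a data point by $r$ changes its term by at most $(1+L)r$. Noise biases a minimum downwards, so in general this system is not stable. Theorem 2.1 applies to it nonetheless.

Dropping unbiasedness is a real gain. If continuity and unbiasedness are both required at every labeling, rather than only at the noiseless one, then for $N\ge3$ the system must ignore its labels (Proposition B.2).

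**The averaging cannot be omitted.** Let $f=0$, and let $\mathcal A$ return the constant function $y_1$. This system is stable in the sense of appendix A, and $\mathcal E_N(0)=0$. Trained on the raw noisy labels, it has test error $\sigma_1^2$ for every $N$.

**The tolerance cannot be omitted.** Let $F$ be uniform on $[0,1]^2$ and let $f=0$. Let $\mathcal A$ return the constant $1+\rho$, where $\rho=\max_{\mathbf x\in\mathcal S}\min_i\|\mathbf x-\mathbf x_i\|$. This system is stable with $C=1$. Since $\rho$ is bounded and tends to zero almost surely, $E_0=1$. But $N$ discs of radius $\rho$ cover the square, so $\mathcal E_N(0)\ge1+2/\sqrt{\pi N}$. Hence (2) fails with $\epsilon=0$.

## 4 Conclusion

The theorem, the notion of continuous compatibility and the use of cell averages in this setting are due to the authors of [1]; see also the thesis [2]. We know of no earlier proof other than theirs.

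The binomial estimate (6) below is classical [5] and is standard in the analysis of partitioning regression estimates [3, Lemma 4.1]. Hong, Ghoukasian and Kratsios [6] and Wang [7, section 2.3] analyze local averaging followed by Lipschitz extension, and Wang uses the same binomial estimate. Those results give rates for particular estimators and Lipschitz targets, whereas Theorem 2.1 concerns any continuously compatible system and any continuous target. Proposition B.2 is related to the known fact that the mean of a multiset is not Lipschitz in the Hausdorff distance [8].

What is simpler here is the passage from the data to the test error. One inequality, (7), replaces both error expansions of [1] and its construction of a limiting hypothesis. One random variable, $Z$, accounts for both the empty cells and the averaged noise. No infinite data set appears, and the algorithm's output is never averaged over the noise. This also avoids a delicate step in [1], where unbiasedness is defined for independent perturbations but applied to averaged noise that is constant on each cell.

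The price is a factor of order $1/\epsilon$ in the constants, compared with those arising in the proof in [1]. The theorem there leaves the constants unspecified and likewise lets them depend on $\epsilon$. The exact formulas of [1] for linear regression are separate results and are not treated here.

## 5 Appendix

## A Definitions

Give $\mathcal S\times\mathbf R$ the metric $\max(\|\mathbf x-\mathbf x'\|,|y-y'|)$. For finite nonempty data sets, not necessarily of equal size, let $h(\mathcal D,\mathcal D')$ be the least $r$ such that every point of either set is within $r$ of a point of the other. This is the Hausdorff distance, and it is the least admissible $\epsilon_{max}$ of [1, appendix A].

**Definition A.1** *$\mathcal L$ is continuously compatible (the class $\mathcal{CC}_2$ of [1]) if there is a constant $C$ such that, for every $N$, almost every $\mathcal D_N$ and every data set $\mathcal D'$,*

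$$\big\langle(\mathcal A(\mathcal D')-\mathcal A(\mathcal D_N))^2\big\rangle_{\mathbf x}\le C^2\,h(\mathcal D_N,\mathcal D')^2. \tag{3}$$

Thus we ask for the inequality of [1] only when one of the two data sets is a noiseless random sample.

**Definition A.2** *$\mathcal L$ is unbiased if, for almost every $\mathcal D_N$, adding independent zero-mean noise to the labels gives a hypothesis whose pointwise mean is $\mathcal A(\mathcal D_N)$. It is stable if it is continuously compatible and unbiased.*

## B Proofs of Results

All the sets $\mathcal D_N$ are taken from one input sequence. Let $R$ be the diameter of the graph of $f$ over $\mathcal S$, which is finite by compactness.

**Lemma B.1** *For every $\delta>0$ there are a grid and a number $P<\infty$, depending only on $\delta$, $f$ and $F$, such that for all $M\ge N\ge1$,*

$$\big\langle h(\mathcal D_N,\mathcal D_M)^2\big\rangle\le\delta^2+\frac{R^2P}{N}, \tag{4}$$

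$$\big\langle h(\mathcal D_N,\bar{\mathcal D}_N)^2\big\rangle\le2\delta^2+\frac{4\overline{\sigma^2}P}{N}. \tag{5}$$

PROOF: By uniform continuity, choose the grid so that the graph of $f$ over each cell has diameter at most $\delta$. Discard the cells of probability zero, which almost surely receive no input. Let cell $j$ have probability $p_j$ and contain $n_j$ of the first $N$ inputs. Put $P=\sum_j1/p_j$ and $Z=\sum_j1/(1+n_j)$. Since $n_j$ is binomial,

$$\langle Z\rangle=\sum_j\int_0^1\langle t^{n_j}\rangle\,dt=\sum_j\int_0^1(1-p_j+p_jt)^N\,dt\le\frac PN. \tag{6}$$

If every $n_j$ is positive, then $h(\mathcal D_N,\mathcal D_M)\le\delta$. Otherwise $Z\ge1$, and the distance is at most $R$. In both cases its square is at most $\delta^2+R^2Z$, which gives (4).

For each occupied cell, let $\xi_j$ be the mean of the noise terms in it. An averaged label in that cell differs from the noiseless label by at most $\delta+|\xi_j|$. Hence $h(\mathcal D_N,\bar{\mathcal D}_N)^2\le2\delta^2+2\sum_j\xi_j^2$. Let $m_i$ be the count $n_j$ of the cell containing $\mathbf x_i$. The noise terms are uncorrelated given the inputs, and the $m_i$ are identically distributed, so

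$$\Big\langle\sum_j\xi_j^2\Big\rangle=\sum_i\sigma_i^2\big\langle m_i^{-2}\big\rangle=\overline{\sigma^2}\Big\langle\sum_im_i^{-2}\Big\rangle=\overline{\sigma^2}\Big\langle\sum_{j:\,n_j>0}\frac1{n_j}\Big\rangle\le2\overline{\sigma^2}\langle Z\rangle .$$

With (6), this gives (5). ■

PROOF OF THEOREM 2.1: For a possibly random data set $\mathcal D$, put $e(\mathcal D)=\langle(\mathcal A(\mathcal D)-f)^2\rangle^{1/2}$. Let $\mathcal D_*$ consist of one fixed point on the graph of $f$. The triangle inequality in $L^2$ and (3) give $e(\mathcal D_N)\le B$, where $B=e(\mathcal D_*)+CR$ is finite by continuity and compactness. For any random data set $\mathcal D'$, they also give

$$\big(e(\mathcal D')-e(\mathcal D_N)\big)^2\le C^2\big\langle h(\mathcal D_N,\mathcal D')^2\big\rangle. \tag{7}$$

Take $\mathcal D'=\mathcal D_M$ and apply (4). As $\delta$ is arbitrary, $e(\mathcal D_N)$ is a Cauchy sequence. So $E_0$ exists and $\sqrt{E_0}\le B$. Letting $M\to\infty$, we obtain

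$$\big(e(\mathcal D_N)-\sqrt{E_0}\big)^2\le C^2\Big(\delta^2+\frac{R^2P}N\Big). \tag{8}$$

It remains to square. For $0\le b\le B$ and any $a$, the inequality $2u\le\epsilon/2+2u^2/\epsilon$ with $u=b(a-b)$ gives

$$a^2\le b^2+\frac\epsilon2+\Big(1+\frac{2B^2}\epsilon\Big)(a-b)^2. \tag{9}$$

Put $K=C^2(1+2B^2/\epsilon)$, choose $\delta$ with $2K\delta^2<\epsilon/2$, and take the grid and $P$ from Lemma B.1.

- For $a=e(\bar{\mathcal D}_N)$ and $b=e(\mathcal D_N)$, inequalities (9), (7) and (5) give (1) with $\mathcal C_1=4KP$.
- For $a=e(\mathcal D_N)$ and $b=\sqrt{E_0}$, inequalities (9) and (8) give (2) with $\mathcal C_2=KR^2P$. ■

This completes the proof of the theorem. The last result only supports the remark on unbiasedness in section 3.

**Proposition B.2** *Fix $N\ge3$ inputs, and let $G(\mathbf y)\in L^2(F)$ be the hypothesis learned from the labels $\mathbf y\in\mathbf R^N$. Suppose that the inequality in (3) holds between any two labelings. Suppose also that $\langle G(\mathbf y+\eta)\rangle_\eta=G(\mathbf y)$ for every $\mathbf y$ and every $\eta$ with independent zero-mean coordinates. Then $G$ is constant.*

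PROOF: Let $\mathbf u_i$ be the $i$th unit vector. Two-valued noise in a single coordinate shows that $G$ is affine in that coordinate, so $G(\mathbf y+t\mathbf u_i)=G(\mathbf y)+t\,w_i(\mathbf y)$ for some $w_i(\mathbf y)\in L^2(F)$. By (3), the difference $G(\mathbf y+t\mathbf u_i)-G(\mathbf y'+t\mathbf u_i)$ stays bounded as $t\to\infty$. Hence $w_i$ does not depend on $\mathbf y$.

Pick $k\ne i$. Since $N\ge3$, each of the labelings $t\mathbf u_k$ and $t\mathbf u_k+t\mathbf u_i$ takes exactly the values $0$ and $t$. Their data sets are therefore within distance $\operatorname{diam}\mathcal S$ of each other. Thus $|t|\,\|w_i\|_{L^2(F)}\le C\operatorname{diam}\mathcal S$ for every $t$, and $w_i=0$. ■
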